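# Value Iteration Algorithm for Mean-field Games Beyond the Contraction Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration is known to converge to a stationary equilibrium of a discrete-time mean-field game when the agent's problem is strongly convex in the action and the interaction is weak. We study a single-loop variant that averages one part of the cost over past iterations. We assume a Polish state space, Lipschitz data, contractive closed-loop kernels, and a mean growth condition weaker than strong convexity. For both discounted and average cost, we prove existence, uniqueness and geometric convergence under an explicit condition that contains the known contraction condition. For the average cost, if the population enters only through a Lasry–Lions monotone state cost, our condition holds however strong the interaction is. Examples show that the threshold is optimal up to an explicit factor. It is exactly optimal for the average cost when the population enters only through the state cost.

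## 1. Introduction

This paper extends value iteration for stationary mean-field games to models in which the mean-field equilibrium (MFE) operator is not a contraction. We write the one-stage cost as $c(x,a,\mu)+g(x,\mu)$. Each iteration makes one Bellman update and one update of the state-measure, with $g$ replaced by a running average of its past values. The dependence of $c$ and of the transition kernel on $\mu$ is measured by a gain $\kappa$. The term $g$ has a Lipschitz constant $\Lambda$ and a monotonicity defect $\ell$. Under Lipschitz, stability and growth hypotheses (Assumption 1), we prove geometric convergence, for small constant step sizes, whenever
$$
\kappa<1,\qquad \beta\big(\ell+\Lambda(\kappa+\varepsilon+\kappa\varepsilon)\big)<\sigma(1-\kappa)^2 .
$$
Here $\beta$ is the discount factor, with $\beta=1$ standing for the average cost. The constant $\sigma>0$ measures how costly it is to move the population, and $\varepsilon$ vanishes at $\beta=1$. Thus the size of a monotone $g$ matters only through $\Lambda\kappa$ and $\Lambda\varepsilon$.

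Mean-field games, introduced in [6, 7], replace a large symmetric game by a control problem coupled with a consistency condition on the state distribution. For existence in discrete time and the relation to finite-agent games, see [8, 9]. Without further structure, computing an approximate equilibrium is PPAD-complete [10].

Our starting point is the work of Anahtarci, Kariksiz and Saldi [1]. They proved that the MFE operator is a contraction under strong convexity and a smallness condition on the Lipschitz constants. For the average cost they also require drift and minorization. The smallness condition was relaxed in [2] and, for the discounted algorithm of [1], by Aydın and Saldi [3]. Aydın and Başar [4] give spectral-radius conditions for finite regularized games, and show that separating time scales does not improve them if only Lipschitz bounds are used. Akbaş et al. [5] treat finite average-reward games under minorization and strong entropy regularization. All of these results require weak interaction.

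Monotonicity yields convergent algorithms for finite-horizon games [12, 13] and for continuous-time potential games [14, 15]. For stationary problems in discrete time, [16] gives a single-loop learning method under a different structural condition, [17] studies damped iterations under hypotheses on the equilibrium map itself, and [18] uses finite-horizon approximations. To our knowledge, geometric convergence of a single-loop value iteration with arbitrarily strong monotone interaction on a Polish state space is new.

Our theorem recovers the convergence results of [1, 3], up to additive constants in the $Q$-functions, and goes beyond them as follows.

1. In the average-cost setting of [1], the smallness condition can be deleted if the population enters only through a monotone state cost and the weight function dominates the metric (Corollary 1(b)). The iteration of [1] can oscillate in such games.
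2. Strong convexity is replaced by a mean growth condition. This admits unregularized finite-action games with an action-gap bound. By contrast, with finitely many states and a finite horizon, the unregularized operator is constant or not Lipschitz [11].
3. Drift and minorization can be replaced by a mixed Lipschitz bound (Corollary 1(c)).
4. The threshold is optimal up to an explicit factor, and exactly optimal when $\kappa=\varepsilon=0$ (Theorem 4).

Several ideas are borrowed. The weighted metric in Theorem 1 is the scaling argument of [3]. Lemma 3 combines the Lasry–Lions argument [7] with the performance-difference identity [21]. Payoff averaging with a Bregman-type Lyapunov function is known for static games [19] and is related to mirror descent [12]. Mildly non-monotone couplings appear in [19, 20], the continuation method in [22], action-gap conditions in [23], and Wasserstein contraction in place of minorization in [24].

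Section 2 gives the model, the assumptions and examples. Section 3.1 studies the MFE operator with a frozen interaction cost. Section 3.2 proves the main results, and Section 3.3 discusses sharpness. Section 4 concludes.

**Notation.** Let $(\mathsf X,d_{\mathsf X})$ be a complete separable metric space and fix $x_0\in\mathsf X$. We write $\mu u=\int u\,d\mu$. For measurable $w\ge 1/2$, put $\|u\|_w=\sup|u|/w$ and $d_w(x,\hat x)=(w(x)+w(\hat x))1_{\{x\ne\hat x\}}$. The $d_w$-Lipschitz constant of $u$ equals $\inf_{b\in\mathbb R}\|u-b\|_w$ [25, Lemma 2.1].

We fix two metrics $d,d'$, each equal to $d_{\mathsf X}$ or to some $d_w$. The Lipschitz constants of a measurable $u$ with respect to $d$ and $d'$ are denoted by $\|u\|$ and $[u]$. Let $\mathcal P_d$ be the set of probability measures that integrate $d(\cdot,x_0)$. For a signed measure $\zeta$ of mass zero, put $\|\zeta\|_*=\sup\{\zeta u:\|u\|\le1\}$, and let $W(\mu,\nu)=\|\mu-\nu\|_*$. This is the Wasserstein distance $W_1$ if $d=d_{\mathsf X}$, and $\int w\,d|\mu-\nu|$ if $d=d_w$. In both cases $(\mathcal P_d,W)$ is complete; see [26, Theorem 6.18] for $W_1$.

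## 2. Mean-field games and mean-field equilibria

The game has state space $\mathsf X$, a compact metric action space $(\mathsf A,d_{\mathsf A})$, a transition kernel $p(\cdot|x,a,\mu)$, and a measurable real-valued one-stage cost $c(x,a,\mu)+g(x,\mu)$. Any splitting of the cost is allowed, including $g=0$. We write $g_\mu=g(\cdot,\mu)$.

Let $\Pi$ be the set of stochastic kernels on $\mathsf A$ given $\mathsf X$. Given $\pi\in\Pi$ and a state-measure $\mu$, let
$$
x(0)\sim\mu,\qquad a(t)\sim\pi(\cdot|x(t)),\qquad x(t+1)\sim p(\cdot|x(t),a(t),\mu).
$$
With $c_t=E^\pi[c(x(t),a(t),\mu)+g_\mu(x(t))]$, define
$$
J_\mu(\pi)=\sum_{t\ge0}\beta^tc_t\quad(0<\beta<1),\qquad J_\mu(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}c_t\quad(\beta=1).
$$

**Definition 1.** A pair $(\pi_*,\mu_*)$ is a *mean-field equilibrium* if $\pi_*$ minimizes $J_{\mu_*}$ over $\Pi$ and $\mu_*=\iint p(\cdot|x,a,\mu_*)\,\pi_*(da|x)\,\mu_*(dx)$.

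State-measures will lie in a nonempty closed convex set $\mathcal M\subset\mathcal P_d$. Value functions will lie in a nonempty convex set $\mathcal V$ of measurable functions with $\|v\|+[v]<\infty$. We require $\mathcal V$ to be stable under adding constants and complete under $[\cdot]$. Put
$$
F(x,v,\mu,a)=c(x,a,\mu)+\beta\int v\,dp(\cdot|x,a,\mu),\qquad T_\mu v(x)=\min_aF(x,v,\mu,a).
$$
A measurable $f:\mathsf X\to\mathsf A$ is *greedy* for $(v,\mu)$ if it attains this minimum at every $x$. Let $\mathcal G$ be the set of measurable $f$ such that, for some $s\in[0,1]$, $v,\hat v\in\mathcal V$ and $\mu,\hat\mu\in\mathcal M$, the action $f(x)$ minimizes $(1-s)F(x,v,\mu,\cdot)+sF(x,\hat v,\hat\mu,\cdot)$ at every $x$. Under (a) below, such selectors exist by the measurable maximum theorem [27, Theorem 18.19]. Write $P_{f,\mu}(\cdot|x)=p(\cdot|x,f(x),\mu)$.

**Assumption 1.** The following hold for all $v,\hat v\in\mathcal V$, $\mu,\hat\mu,\nu\in\mathcal M$, $f\in\mathcal G$ and $\pi\in\Pi$.

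(a) $p(\cdot|x,a,\mu)\in\mathcal P_d$, $F$ is continuous in $a$, $|c(x,a,\mu)|\le C_\mu(1+d(x,x_0))$ for some $C_\mu<\infty$, and $\sup_tE^\pi d(x(t),x_0)<\infty$.

(b) $g_\nu+T_\mu v\in\mathcal V$ and $\nu P_{f,\mu}\in\mathcal M$.

(c) There are $\theta,\gamma\in[0,1)$ such that $\|P_{f,\mu}u\|\le\theta\|u\|$ whenever $\|u\|<\infty$, and $\beta[P_{f,\mu}(v-\hat v)]\le\gamma[v-\hat v]$.

(d) There are constants $K_A>0$ and $K_M,G_V,G_M,L\ge0$ such that, with $\Delta(x,a)=F(x,\hat v,\hat\mu,a)-F(x,v,\mu,a)$,
$$
\begin{aligned}
W\big(p(\cdot|x,a,\mu),p(\cdot|x,\hat a,\hat\mu)\big)&\le K_Ad_{\mathsf A}(a,\hat a)+K_MW(\mu,\hat\mu),\\
|\Delta(x,a)-\Delta(x,\hat a)|&\le\big(G_V[v-\hat v]+G_MW(\mu,\hat\mu)\big)d_{\mathsf A}(a,\hat a),\\
[\Delta(\cdot,f(\cdot))]&\le LW(\mu,\hat\mu)\qquad\text{if }v=\hat v.
\end{aligned}
$$

(e) There is $\rho>0$ such that, if $f$ is greedy for $(v,\mu)$, then
$$
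\iint\big(F(x,v,\mu,a)-T_\mu v(x)\big)\pi(da|x)\nu(dx)\ge\frac\rho2\Big(\iint d_{\mathsf A}(a,f(x))\,\pi(da|x)\nu(dx)\Big)^2 .
$$

(f) $\|g_\mu\|+[g_\mu]<\infty$, and there are $\Lambda,\Lambda'\ge0$ and $\ell\in\mathbb R$ such that
$$
\|g_\mu-g_\nu\|\le\Lambda W(\mu,\nu),\qquad[g_\mu-g_\nu]\le\Lambda'W(\mu,\nu),\qquad(\mu-\nu)(g_\mu-g_\nu)\ge-\ell\,W(\mu,\nu)^2 .
$$

Condition (c) concerns one agent facing a fixed population. Condition (e) asks for quadratic growth only on average over the state, so greedy policies may be discontinuous. It implies that two greedy policies for the same $(v,\mu)$ agree $\nu$-a.e. for every $\nu\in\mathcal M$. We call $g$ *monotone* if the last inequality in (f) holds with $\ell=0$.

### 2.1. Models Satisfying the Assumptions

We first recall the hypotheses of [1], without the smallness condition. In this list $c$ is the whole cost, all constants are positive, and measures have finite first moments.

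**(S1)** $\mathsf A$ is a compact convex subset of a Euclidean space. The cost $c$ is continuous and $L_2$-Lipschitz in $x$. In $W_1$, the kernel $p$ is $K_1$-Lipschitz in $(a,\mu)$ and $K_2$-Lipschitz in $(x,a)$ for the sum metrics, with $K_2<1$.

**(S2)** There are a continuous $w:\mathsf X\times\mathsf A\to[1,\infty)$, a number $\alpha<1/\beta$, and a measure $\lambda$ lying below every $p(\cdot|x,a,\mu)$ such that, with $\bar w=\max_aw(\cdot,a)$,
$$
0\le c\le Mw,\qquad|c(\cdot,\cdot,\mu)-c(\cdot,\cdot,\hat\mu)|\le L_1wW_1(\mu,\hat\mu),\qquad\int\bar w\,dp(\cdot|x,a,\mu)\le\alpha w(x,a)+\lambda\bar w<\infty .
$$

**(S3)** Let $\mathcal F$ be the set of $v\ge0$ with $d_{\mathsf X}$-Lipschitz constant at most $L_2/(1-\beta K_2)$ and $\|v\|_{\bar w}\le M/(1-\beta\alpha)$. For $v\in\mathcal F$, the function $F$ is differentiable and $\rho$-strongly convex in $a$, and $\nabla_aF$ is $K_F$-Lipschitz in $(x,v,\mu)$ for $d_{\mathsf X}+\|\cdot\|_{\bar w}+W_1$.

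In [1], $\lambda=0$ for the discounted cost. For the average cost, $\lambda$ is the minorizing measure, and (S2) is the normalized drift condition used in the proofs there. Put $\theta_0=K_2(1+K_F/\rho)$.

**Proposition 1.** Assumption 1 holds with $\mathcal M=\mathcal P_d$ in each of the following cases.

(i) (S1)–(S3) hold, $g=0$ and $\theta_0<1$. Here $d=d_{\mathsf X}$, $d'=d_{\bar w}$, $\mathcal V=\mathcal F+\mathbb R$, and
$$
\theta=\theta_0,\quad\gamma=\beta\alpha,\quad K_A=K_M=K_1,\quad G_V=G_M=K_F,\quad L=L_1+\frac{\beta K_1L_2}{1-\beta K_2}.
$$

(ii) (S1)–(S3) hold with $\alpha<1$ for a cost $c(x,a)+g(x,\mu)$ with $g$ monotone, $p$ does not depend on $\mu$, and $d_{\mathsf X}(\cdot,x_0)\le C_w\bar w$. We choose the splitting so that $g_{\delta_{x_0}}=0$. Here $d=d'=d_{\bar w}$, $\mathcal V=\mathcal F+\mathbb R$, and
$$
\theta=\alpha,\quad\gamma=\beta\alpha,\quad K_A=K_F/\beta,\quad G_V=K_F,\quad K_M=G_M=L=\ell=0,\quad\Lambda=\Lambda'=C_wL_1.
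$$

(iii) (S1) holds, $g=0$ and $\theta_0<1$. With $d=d'=d_{\mathsf X}$ and $\mathcal V=\{v:\|v\|\le L_2/(1-\beta K_2)\}$, the following hold for all $v\in\mathcal V$. The function $F$ is differentiable and $\rho$-strongly convex in $a$, its gradient is $K_F$-Lipschitz in $(x,\mu)$, and $\|F(\cdot,v,\mu,a)-F(\cdot,v,\hat\mu,a)\|\le L_3W_1(\mu,\hat\mu)$. Here
$$
\theta=\theta_0,\quad\gamma=\beta\theta_0,\quad K_A=K_M=K_1,\quad G_V=\beta K_1,\quad G_M=K_F,\quad L=L_3+K_F^2/\rho .
$$

*Proof.* A $\rho$-strongly convex function on $\mathsf A$ with minimizer $a_*$ exceeds its minimum at $a$ by at least $\frac\rho2|a-a_*|^2$. This gives (e) by Jensen's inequality. For $f\in\mathcal G$, write this bound at $x$ and at $\hat x$ and add, to get
$$
\rho|f(x)-f(\hat x)|^2\le K_Fd_{\mathsf X}(x,\hat x)|f(x)-f(\hat x)|.
$$
So $f$ is $K_F/\rho$-Lipschitz, and $P_{f,\mu}$ multiplies $d_{\mathsf X}$-Lipschitz constants by at most $\theta_0$. By (S1), the Bellman operator of the whole cost preserves the Lipschitz bound $L_2/(1-\beta K_2)$. Also, $\int d_{\mathsf X}(\cdot,x_0)\,dp(\cdot|x,a,\mu)\le K_2d_{\mathsf X}(x,x_0)+C_\mu$. This gives (a) and the second half of (b) when $d=d_{\mathsf X}$.

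Now assume (S1)–(S3). Replacing $p$ by the nonnegative kernel $p-\lambda$ changes integrals only by constants. The Bellman operator built from $p-\lambda$ preserves $\mathcal F$, which gives the first half of (b). For the same reason, $P_{f,\mu}$ multiplies $d_{\bar w}$-Lipschitz constants by at most $\alpha$. The set $\mathcal F+\mathbb R$ is complete because $\mathcal F$ is bounded at $x_0$ and closed under pointwise limits.

Let $u$ be $d_{\mathsf X}$-Lipschitz with $\|u\|_{\bar w}<\infty$. For small $t>0$, both $tu^+$ and $tu^-$ lie in $\mathcal F$, so (S3) gives
$$
\beta\Big|\int u\,dp(\cdot|x,a,\mu)-\int u\,dp(\cdot|x,\hat a,\mu)\Big|\le K_F\|u\|_{\bar w}|a-\hat a|.\tag{1}
$$
The left side is unchanged when a constant is added to $u$. Hence $G_V=K_F$ in (i) and (ii).

In (i), $G_M=K_F$ by (S3). For $v=\hat v$ we have $|\Delta|\le L\bar wW_1(\mu,\hat\mu)$, which completes (d).

In (ii), (S2) gives the moment conditions. Since $d_{\mathsf X}\le C_wd_{\bar w}$, we have $W_1\le C_wW$, which gives (f). The continuous function $\bar w$ is an increasing limit of nonnegative bounded Lipschitz functions. The sign of a finite signed measure is an a.e. limit of Lipschitz functions bounded by one. Using products of these functions in (1) gives $K_A=K_F/\beta$.

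In (iii), $G_V=\beta K_1$ by (S1), and $G_M=K_F$ by hypothesis. For $v=\hat v$,
$$
|\Delta(x,f(x))-\Delta(\hat x,f(\hat x))|\le\big(L_3d_{\mathsf X}(x,\hat x)+K_F|f(x)-f(\hat x)|\big)W_1(\mu,\hat\mu),
$$
which gives $L$. ∎

Condition (e) does not need convexity.

**Proposition 2.** Let $\mathsf A$ be finite with the discrete metric. Let $\operatorname{gap}(x)$ be the difference between the two smallest values of $F(x,v,\mu,\cdot)$, counted with multiplicity. If $\nu(\operatorname{gap}\le t)\le t/\rho$ for all $t>0$, $v\in\mathcal V$ and $\mu,\nu\in\mathcal M$, then (e) holds.

*Proof.* Put $\varphi(x)=\pi(\mathsf A\setminus\{f(x)\}|x)$. The left side of (e) is at least
$$
\int_0^\infty\nu\big(\varphi1_{\{\operatorname{gap}>t\}}\big)dt\ge\int_0^\infty(\nu\varphi-t/\rho)^+dt=\frac\rho2(\nu\varphi)^2.\qquad∎
$$

**Example 1 (replacement).** Let $\mathsf X=[0,1]$ and $\mathsf A=\{0,1\}$. Let $p$ be independent of $\mu$, with densities between $D_0>0$ and $D_1<\infty$. Suppose that $p(\cdot|x,0)$ is stochastically nondecreasing in $x$ and that $c(x,0)-sx$ is nondecreasing for some $s>0$. Suppose that $p(\cdot|x,1)$ and $c(x,1)$ do not depend on $x$. Let $g(x,\mu)=\Lambda x\int z\,\mu(dz)$ with $\Lambda\ge0$.

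Take $d=d'=1_{\{x\ne\hat x\}}$. Let $\mathcal V$ be the nondecreasing functions and $\mathcal M$ the laws with density at most $D_1$. Then $F(x,v,\mu,0)-F(x,v,\mu,1)-sx$ is nondecreasing, so Proposition 2 applies with $\rho=s/(2D_1)$. The other conditions hold with $\theta=\gamma=1-D_0$, $K_A=G_V=1$ and $K_M=G_M=L=\ell=0$.

## 3. Value Iteration Algorithm

Assumption 1 is in force throughout this section. Define
$$
\kappa=\frac1{1-\theta}\Big(K_M+\frac{K_A}\rho\Big(G_M+\frac{G_VL}{1-\gamma}\Big)\Big),\qquad\sigma=\frac{\rho(1-\theta)^2}{K_A^2},\qquad\varepsilon=\frac{(1-\beta)\theta}{1-\beta\theta}.
$$
Note that $0\le\varepsilon\le\theta$ and $1-\varepsilon=(1-\theta)/(1-\beta\theta)$. In Sections 3.1 and 3.2 we also assume the following.

**Assumption 2.** We have $\kappa<1$ and
$$
\chi:=\frac{\beta\big(\ell+\Lambda(\kappa+\varepsilon+\kappa\varepsilon)\big)^+}{\sigma(1-\kappa)^2}<1 .
$$

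### 3.1. Frozen Interaction Cost

Let $\mathcal Y$ be the convex hull of $\{g_\mu:\mu\in\mathcal M\}$. We identify elements of $\mathcal V$ that differ by a constant. For $y\in\mathcal Y$, define the MFE operator
$$
H_y(v,\mu)=\big(y+T_\mu v,\ \mu P_{f,\mu}\big),\qquad f\text{ greedy for }(v,\mu).
$$
It maps $\mathcal V\times\mathcal M$ into itself by (b) and convexity. By (e), it does not depend on the choice of $f$.

**Lemma 1.** Let $f,\hat f$ be greedy for $(v,\mu)$ and $(\hat v,\hat\mu)$, and let $\nu,\hat\nu\in\mathcal M$. Then
$$
[T_\mu v-T_{\hat\mu}\hat v]\le\gamma[v-\hat v]+LW(\mu,\hat\mu),\tag{2}
$$
$$
\rho\int d_{\mathsf A}(f,\hat f)\,d\nu\le G_V[v-\hat v]+G_MW(\mu,\hat\mu),\tag{3}
$$
$$
W(\nu P_{f,\mu},\hat\nu P_{\hat f,\hat\mu})\le\theta W(\nu,\hat\nu)+K_MW(\mu,\hat\mu)+K_A\int d_{\mathsf A}(f,\hat f)\,d\nu.\tag{4}
$$

*Proof.* For $s\in[0,1]$, let $f_s\in\mathcal G$ minimize $F(x,v,\mu,\cdot)+s\Delta(x,\cdot)$. For fixed $x$, the minimum is concave and Lipschitz in $s$, with supergradient $\Delta(x,f_s(x))$. Hence
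$$
T_{\hat\mu}\hat v(x)-T_\mu v(x)=\int_0^1\Delta(x,f_s(x))\,ds .
$$
Moreover,
$$
\Delta(\cdot,f_s)=\beta P_{f_s,\hat\mu}(\hat v-v)+F(\cdot,v,\hat\mu,f_s)-F(\cdot,v,\mu,f_s).
$$
So (2) follows from (c) and (d).

Put $e=\int d_{\mathsf A}(f,\hat f)\,d\nu$. Apply (e) to $(v,\mu)$ with $\pi=\delta_{\hat f}$, and to $(\hat v,\hat\mu)$ with $\pi=\delta_f$. Adding gives $\rho e^2\le\int(\Delta(\cdot,f)-\Delta(\cdot,\hat f))\,d\nu$, and (d) yields (3).

For (4), insert $\nu P_{\hat f,\hat\mu}$ between the two measures and use (d) and (c). ∎

**Theorem 1.** There are $\tau>0$ and $k<1$ such that every $H_y$ is a $k$-contraction for the complete metric $D((v,\mu),(\hat v,\hat\mu))=\tau[v-\hat v]+W(\mu,\hat\mu)$.

*Proof.* Put $b=K_AG_V/\rho$ and $q=\theta+K_M+K_AG_M/\rho$. By Lemma 1, the distance between the two images is at most
$$
(\tau\gamma+b)[v-\hat v]+(\tau L+q)W(\mu,\hat\mu).
$$
The condition $\kappa<1$ says that $q+bL/(1-\gamma)<1$. Choose $\tau>b/(1-\gamma)$ with $q+\tau L<1$, and take $k=\max\{\gamma+b/\tau,\ q+\tau L\}$. ∎

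Let $Z(y)$ be the fixed point of $H_y$, and let $\Phi(y)$ be its measure component. Theorem 1 gives
$$
D(Z(y),Z(\hat y))\le\frac\tau{1-k}[y-\hat y].\tag{5}
$$

We also need the problem in which both $y$ and $\mu$ are frozen. By (2), there is $v=v(\mu,y)\in\mathcal V$, unique up to a constant, such that $y+T_\mu v=v+j$ for some $j\in\mathbb R$. It satisfies
$$
(1-\gamma)[v(\mu,y)-v(\hat\mu,\hat y)]\le LW(\mu,\hat\mu)+[y-\hat y].\tag{6}
$$
Let $f$ be greedy for $(v(\mu,y),\mu)$. By (b) and (c), $P_{f,\mu}$ has a unique invariant measure $m(\mu,y)$ in $\mathcal M$. From (3), (4) and (6),
$$
W(m(\mu,y),m(\hat\mu,y))\le\kappa W(\mu,\hat\mu).\tag{7}
$$
By construction, $\mu=\Phi(y)$ if and only if $\mu=m(\mu,y)$.

**Lemma 2.** Let $\mu\in\mathcal M$ and let $f$ be greedy for $(v(\mu,g_\mu),\mu)$. Then $(\pi,\mu)$ is a mean-field equilibrium if and only if $\mu=\Phi(g_\mu)$ and $\pi=\delta_f$ $\mu$-a.e.

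*Proof.* Put $v=v(\mu,g_\mu)$ and $\Gamma(x,a)=F(x,v,\mu,a)-T_\mu v(x)\ge0$. Then $c+g_\mu=\Gamma+j+v-\beta\int v\,dp$. By (a), $\sup_tE^\pi|v(x(t))|<\infty$. With $\Gamma_t=E^\pi\Gamma(x(t),a(t))$, telescoping gives
$$
J_\mu(\pi)=\mu v+\frac j{1-\beta}+\sum_t\beta^t\Gamma_t\quad(\beta<1),\qquad J_\mu(\pi)=j+\limsup_T\frac1T\sum_{t<T}\Gamma_t\quad(\beta=1).
$$
For $\pi=\delta_f$, every $\Gamma_t$ vanishes. If $\mu$ is invariant under $\pi$, then $\Gamma_t=\Gamma_0$ for all $t$, so $\pi$ is optimal exactly when $\Gamma_0=0$. By (e), this means $\pi=\delta_f$ $\mu$-a.e. For such $\pi$, invariance means $\mu=m(\mu,g_\mu)$. ∎

### 3.2. Discounted and Average Cost

It remains to solve $\mu=\Phi(g_\mu)$. This map need not be a contraction. Monotonicity cannot be applied directly either, because the agent's optimality condition involves a discounted occupation measure, whereas $g$ is evaluated at $\Phi(y)$. The next lemma controls the difference.

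**Lemma 3.** Fix $\bar y\in\mathcal Y$ and put $\bar\mu=\Phi(\bar y)$. To each $y\in\mathcal Y$ one can assign $o_y\in\mathcal M$ and numbers $r(y),B(y)\ge0$ such that, with $S(y)=(\bar\mu-o_y)(y-\bar y)$:

(i) $(1-\kappa)W(\Phi(y),\bar\mu)\le r(y)$ and $W(o_y,\bar\mu)\le2r(y)$;

(ii) $B(y)\ge\frac\sigma2r(y)^2$ and $S(y)\ge B(y)+\frac\sigma2r(y)^2$;

(iii) $(\bar\mu-o_y)(g_{\Phi(y)}-g_{\bar\mu})\le\chi S(y)$;

(iv) for all $y'\in\mathcal Y$,
$$
B(y')-B(y)\le(\bar\mu-o_{y'})(y'-y),\qquad W(o_y,o_{y'})\le\frac{K_AG_V\,[y-y']}{\rho(1-\gamma)(1-\theta)}.
$$

*Proof.* Freeze the population at $\bar\mu$. Let $v_y=v(\bar\mu,y)$, with constant $j_y$ and greedy policy $f_y$. Put
$$
P_y=P_{f_y,\bar\mu},\qquad m_y=m(\bar\mu,y),\qquad r=r(y)=W(m_y,\bar\mu).
$$
Let $o_y$ be the unique solution in $\mathcal M$ of
$$
o_y=(1-\beta)\bar\mu+\beta o_yP_y .
$$
It exists because the right side defines a $\beta\theta$-contraction of $\mathcal M$. Note that $o_{\bar y}=m_{\bar y}=\bar\mu$. By (4),
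$$
(1-\beta\theta)W(o_y,o_{y'})\le\beta K_A\int d_{\mathsf A}(f_y,f_{y'})\,do_y.\tag{8}
$$
Together with (3) and (6), this proves the second half of (iv).

*Step 1: comparison of the measures.* Put $\delta=W(\Phi(y),\bar\mu)$. Since $\Phi(y)=m(\Phi(y),y)$, (7) gives
$$
W(\Phi(y),m_y)\le\kappa\delta,\qquad(1-\kappa)\delta\le r\le(1+\kappa)\delta.\tag{9}
$$
Let $\zeta=(\bar\mu-o_y)-\beta(\bar\mu-m_y)$. The equations for $o_y$ and $m_y$ give
$$
\zeta=\beta(m_y-o_y)P_y,\qquad o_y-m_y=(1-\beta)(\bar\mu-m_y)-\zeta .
$$
Hence $\|\zeta\|_*\le\beta\theta\big((1-\beta)r+\|\zeta\|_*\big)$, and therefore
$$
\|\zeta\|_*\le\beta\varepsilon r,\qquad\beta(1-\varepsilon)r\le W(o_y,\bar\mu)\le\beta(1+\varepsilon)r.\tag{10}
$$
This proves (i).

*Step 2: an energy identity.* Put $\Gamma_y(x,a)=F(x,v_y,\bar\mu,a)-T_{\bar\mu}v_y(x)$, and define
$$
R(y,y')=\int\Gamma_y(\cdot,f_{y'})\,do_{y'}\ge0,\qquad\phi(y)=(1-\beta)\bar\mu v_y+j_y .
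$$
We have $\Gamma_y(\cdot,f_{y'})=y+c(\cdot,f_{y'},\bar\mu)+\beta P_{y'}v_y-v_y-j_y$. Integrating against $o_{y'}$ gives
$$
R(y,y')=o_{y'}\big(y+c(\cdot,f_{y'},\bar\mu)\big)-\phi(y).
$$
Subtracting $R(y',y')=0$, we obtain
$$
R(y,y')=o_{y'}(y-y')+\phi(y')-\phi(y).\tag{11}
$$
Define $B(y)=R(y,\bar y)$. Then (11) yields
$$
S(y)=B(y)+R(\bar y,y),\qquad B(y')-B(y)=(\bar\mu-o_{y'})(y'-y)-R(y,y').
$$
The second identity completes the proof of (iv).

*Step 3: lower bounds.* Applying (4) to $\bar\mu=\bar\mu P_{\bar y}$ and $m_y=m_yP_y$ gives
$$
K_A\int d_{\mathsf A}(f_y,f_{\bar y})\,d\bar\mu\ge(1-\theta)r.
$$
By (8) and (10),
$$
K_A\int d_{\mathsf A}(f_y,f_{\bar y})\,do_y\ge(1-\beta\theta)(1-\varepsilon)r=(1-\theta)r .
$$
By (e), both $R(y,\bar y)$ and $R(\bar y,y)$ are therefore at least $\sigma r^2/2$. This proves (ii).

*Step 4: the interaction term.* Put $h=g_{\Phi(y)}-g_{\bar\mu}$, so that $\|h\|\le\Lambda\delta$. By (f), (9) and (10),
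$$
\begin{aligned}
(\bar\mu-o_y)h&=\beta(\bar\mu-\Phi(y))h+\beta(\Phi(y)-m_y)h+\zeta h\\
&\le\beta\big(\ell+\Lambda\kappa+\Lambda\varepsilon(1+\kappa)\big)\delta^2\le\chi\sigma r^2\le\chi S(y).\qquad∎
\end{aligned}
$$

**Theorem 2.** Under Assumptions 1 and 2, exactly one $\mu_*\in\mathcal M$ is the state-measure of a mean-field equilibrium. Put $v_*=v(\mu_*,g_{\mu_*})$ and let $f_*$ be greedy for $(v_*,\mu_*)$. The corresponding equilibrium policies are those equal to $\delta_{f_*}$ $\mu_*$-a.e.

*Proof.* For $s\in[0,1]$ and $z\in\mathcal Y$, consider the equation
$$
\mu=\Phi\big(sg_\mu+(1-s)z\big).\tag{12}
$$
Let $\mu$ and $\bar\mu$ solve it with data $z$ and $\bar z$. Apply Lemma 3 to $y=sg_\mu+(1-s)z$ and $\bar y=sg_{\bar\mu}+(1-s)\bar z$. Parts (i) and (iii) give
$$
S(y)\le\chi S(y)+2(1-s)r(y)\|z-\bar z\|.
$$
Since $S(y)\ge\sigma r(y)^2$, part (i) yields
$$
W(\mu,\bar\mu)\le C_1(1-s)\|z-\bar z\|,\qquad C_1=\frac2{\sigma(1-\chi)(1-\kappa)}.\tag{13}
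$$
In particular, (12) has at most one solution.

For $s=0$, (12) is solvable for every $z$. Suppose that this holds for some $s<1$, and call the solution $\Sigma(z)$. For $s'\in(s,1]$, consider the self-map of $\mathcal M$
$$
\mu\mapsto\Sigma\Big(\frac{(s'-s)g_\mu+(1-s')z}{1-s}\Big).
$$
By (13), it is $C_1\Lambda(s'-s)$-Lipschitz. If this number is below one, the map has a fixed point, which solves (12) at $s'$. Finitely many steps of equal length reach $s=1$. Lemma 2 completes the proof. ∎

The algorithm uses none of the auxiliary fixed points above.

> **Algorithm 1: Value iteration with cost averaging**
>
> Choose $(v_0,\mu_0,y_0)\in\mathcal V\times\mathcal M\times\mathcal Y$ and step sizes $\eta_n\in(0,1]$. For $n=0,1,\dots$:
>
> 1. Set $Q_{n+1}(x,a)=y_n(x)+F(x,v_n,\mu_n,a)$, and let $f_n$ be a measurable minimizer of $Q_{n+1}$ in $a$.
> 2. Set $v_{n+1}(x)=\min_aQ_{n+1}(x,a)-\min_aQ_{n+1}(x_0,a)$.
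> 3. Set $\mu_{n+1}=\mu_nP_{f_n,\mu_n}$.
> 4. Set $y_{n+1}=(1-\eta_n)y_n+\eta_ng_{\mu_n}$.

For $g=0$ this is the algorithm of [1], up to additive constants, and Theorem 1 gives the rate $k^n$. The general case is our main result.

**Theorem 3.** Under Assumptions 1 and 2, there is $\bar\eta\in(0,1]$, depending only on $\beta$ and the constants in Assumption 1, with the following property. For every starting point there is $C_0<\infty$ such that, if all $\eta_n\le\bar\eta$, then
$$
[v_n-v_*]+W(\mu_n,\mu_*)+\int d_{\mathsf A}(f_n,f_*)\,d\mu_*\le C_0\prod_{i<n}\Big(1-\frac{(1-\chi)\eta_i}{16}\Big).
$$
In particular, every constant step size $\eta\le\bar\eta$ gives geometric convergence. The left side also tends to zero for any step sizes with $\eta_n\to0$ and $\sum_n\eta_n=\infty$.

*Proof.* Apply Lemma 3 with $\bar y=g_{\mu_*}$, so that $\bar\mu=\mu_*$. Put
$$
B_n=B(y_n),\qquad z_n=\|y_n-\bar y\|+[y_n-\bar y],\qquad E_n=D\big((v_n,\mu_n),Z(y_n)\big),
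$$
and $N_n^2=B_n+z_n^2+E_n^2$. Write $\eta=\eta_n$. Below, $C$ denotes constants that depend only on $\beta$ and the constants in Assumption 1.

By Lemma 3(i) and (ii), $W(\mu_n,\mu_*)\le E_n+C\sqrt{B_n}$. Step 4 of the algorithm and (f) then give
$$
\|y_{n+1}-y_n\|+[y_{n+1}-y_n]\le C\eta N_n\tag{14}
$$
and $z_{n+1}\le(1-\eta)z_n+\eta(\Lambda+\Lambda')W(\mu_n,\mu_*)$. By convexity of the square,
$$
z_{n+1}^2\le(1-\eta)z_n^2+C\eta(B_n+E_n^2).\tag{15}
$$

Since $(v_{n+1},\mu_{n+1})=H_{y_n}(v_n,\mu_n)$, Theorem 1, (5) and (14) give $E_{n+1}\le kE_n+C\eta N_n$. Again by convexity,
$$
E_{n+1}^2\le kE_n^2+C\eta^2N_n^2.\tag{16}
$$

By Lemma 3(iv) and (14),
$$
B_{n+1}-B_n\le\eta(\mu_*-o_{y_n})(g_{\mu_n}-y_n)+C\eta^2N_n^2 .
$$
Decompose
$$
g_{\mu_n}-y_n=(g_{\mu_n}-g_{\Phi(y_n)})+(g_{\Phi(y_n)}-g_{\mu_*})-(y_n-\bar y).
$$
Lemma 3(i)–(iii) give
$$
(\mu_*-o_{y_n})(g_{\mu_n}-y_n)\le2\Lambda r(y_n)E_n-(1-\chi)S(y_n)\le C\sqrt{B_n}\,E_n-(1-\chi)B_n .
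$$
Put $\xi=(1-\chi)/4$. By Young's inequality,
$$
B_{n+1}\le(1-2\xi\eta)B_n+C\eta E_n^2+C\eta^2N_n^2.\tag{17}
$$

Now fix one $C\ge1$ for which (15)–(17) hold, and set
$$
U_n=B_n+\frac\xi Cz_n^2+E_n^2,\qquad\bar\eta=\min\Big\{\frac{1-k}{C+1},\ \frac{\xi^2}{4C^2}\Big\}.
$$
Then $N_n^2\le CU_n/\xi$. For $\eta\le\bar\eta$, combining (15)–(17) gives
$$
\begin{aligned}
U_{n+1}-U_n&\le-\xi\eta B_n-\eta\frac\xi Cz_n^2-\big(1-k-(C+\xi)\eta\big)E_n^2+2C\eta^2N_n^2\\
&\le-\xi\eta U_n+\frac{2C^2\eta^2}\xi U_n\le-\frac{\xi\eta}2U_n .
\end{aligned}
$$
Hence $\sqrt{U_{n+1}}\le(1-\xi\eta_n/4)\sqrt{U_n}$. By (5),
$$
D\big((v_n,\mu_n),(v_*,\mu_*)\big)\le E_n+\frac{\tau z_n}{1-k},
$$
which is at most a constant times $\sqrt{U_n}$. Inequality (3) bounds the policy error in the same way.

If $\eta_n\to0$, apply this estimate starting from an index after which $\eta_n\le\bar\eta$. ∎

**Corollary 1.** The conclusions of Theorems 2 and 3 hold in each of the following cases.

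(a) The setting of Proposition 1(i), if
$$
\Big(1+\frac{K_F}\rho\Big)(K_1+K_2)+\frac{K_1K_F}{\rho(1-\beta\alpha)}\Big(L_1+\frac{\beta K_1L_2}{1-\beta K_2}\Big)<1.\tag{18}
$$

(b) The setting of Proposition 1(ii), with **no further condition if $\beta=1$**. If $\beta<1$, it suffices that
$$
(1-\beta)\,\alpha C_wL_1K_F^2<\beta\rho(1-\alpha)^2(1-\beta\alpha).
$$

(c) The setting of Proposition 1(iii), which assumes neither (S2) nor minorization, if
$$
\Big(1+\frac{K_F}\rho\Big)(K_1+K_2)+\frac{\beta K_1^2(L_3+K_F^2/\rho)}{\rho(1-\beta\theta_0)}<1 .
$$

(d) Example 1 with $\beta=1$, for every $\Lambda\ge0$.

*Proof.* In (a) and (c), $\chi=0$ and the displayed inequality is $\kappa<1$. In (b) and (d), $\kappa=\ell=0$, so $\chi=\beta\varepsilon\Lambda/\sigma$. Substitute the constants of Section 2.1. ∎

Part (a) is included for comparison. For $\beta<1$, (18) is the condition of [3, Theorem 1]. The conditions of [1] imply (18), since they say that
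$$
\frac{K_1K_F}{\rho(1-\beta\alpha)}<1,\qquad L+\Big(1+\frac{K_F}\rho\Big)K_1+K_2+\frac{K_F}\rho<1 .
$$

### 3.3. Sharpness

We first show that a better analysis of the original iteration cannot give Theorem 3.

**Example 2.** Let $\mathsf X=\{0,1\}$ and $\mathsf A=[-1,1]$. Take
$$
p(\{1\}|x,a)=\frac{2+a}4,\qquad c=\frac{\rho a^2}2,\qquad g(x,\mu)=b\,\mu(\{x\}),\quad b>0 .
$$
The whole cost satisfies (S1)–(S3). With the discrete metric, $\mathcal V=\mathbb R^2$ and $\mathcal M=\mathcal P(\mathsf X)$, Assumption 1 holds with $\theta=\kappa=\ell=0$. Thus $\chi=0$, and Theorem 3 applies for all $b$ and $\beta$.

Now run the iteration of [1] on the whole cost. Let $\operatorname{proj}$ be the projection onto $[-1,1]$. The greedy action is $a_n=\operatorname{proj}\big(-\beta(v_n(1)-v_n(0))/(4\rho)\big)$, and $v_{n+2}(1)-v_{n+2}(0)=ba_n/2$. Hence
$$
a_{n+2}=\operatorname{proj}\Big(-\frac{\beta b}{8\rho}a_n\Big).
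$$
If $\beta b\ge8\rho$ and $a_0\ne0$, neither the actions nor the state-measures converge.

Next we show that the threshold in Assumption 2 is close to necessary, even for uniqueness.

**Theorem 4.** Let $\beta\in(0,1]$, $\theta,\kappa\in[0,1)$, $\sigma>0$ and $0\le\ell\le\Lambda$. Suppose that either

(i) $\kappa=\varepsilon=0$ and $\chi\ge1$, or

(ii) $\chi\ge(1-\theta)^{-2}(1-\kappa)^{-2}$.

Then some game satisfies Assumption 1 with these constants and has at least three equilibrium state-measures in $\mathcal M$.

*Proof.* Let $\mathsf X=\mathbb R^2$, let $d=d'=d_{\mathsf X}$ be the $\ell^1$ metric, and let $\mathsf A=[-1,1]$. Write $m$ for the mean of $\mu$. Put $K=\kappa(1-\theta)$ and $\rho=\sigma/(1-\theta)^2$. The next state is
$$
\big(a,\ \theta(x_1+x_2)+K(m_1+m_2)\big).
$$
The costs are $c=\rho a^2/2$ and $g(x,\mu)=x^\top Gm$, where
$$
G=-\ell\begin{pmatrix}1&1\\1&1\end{pmatrix}+(\Lambda-\ell)\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
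$$

Take $\mathcal M=\mathcal P_d$ and let $\mathcal V$ be the affine functions. Every $f\in\mathcal G$ is then constant. Conditions (a)–(e) hold with the given $\theta$ and with
$$
\gamma=\beta\theta,\qquad K_A=1,\qquad K_M=K,\qquad G_V=\beta,\qquad G_M=L=0.
$$
These constants give the prescribed $\kappa$ and $\sigma$. The entries of $G$ are at most $\Lambda$ in absolute value, and $z^\top Gz=-\ell(z_1+z_2)^2$. So (f) holds as well.

Put $u=1/((1-\theta)(1-\kappa))$ and $u'=1/(1-\beta\theta)$. Under a constant action $a$, the point mass at $m=a(1,u-1)^\top$ is invariant. The slope $q$ of the corresponding value function solves $q=Gm+\beta\theta q_2(1,1)^\top$. Hence
$$
q_1=(1,u'-1)Gm=-a\big(\ell uu'+(\Lambda-\ell)(u-u')\big).
$$
The greedy action is $\operatorname{proj}(-\beta q_1/\rho)=\operatorname{proj}(\chi_0a)$, where
$$
\chi_0=\frac{\beta\big(\ell(1-\varepsilon)+(\Lambda-\ell)(1-\theta)(\kappa+\varepsilon-\kappa\varepsilon)\big)}{\sigma(1-\kappa)} .
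$$
Lemma 2 does not use $\chi<1$. So if $\chi_0\ge1$, each $a\in\{-1,0,1\}$ gives an equilibrium.

In case (i), $\chi_0=\chi\ge1$. For case (ii), write
$$
\ell+\Lambda(\kappa+\varepsilon+\kappa\varepsilon)=\ell(1+\kappa)(1+\varepsilon)+(\Lambda-\ell)(\kappa+\varepsilon+\kappa\varepsilon).
$$
We have
$$
\frac{1-\varepsilon}{(1+\kappa)(1+\varepsilon)}\ge(1-\kappa)(1-\varepsilon)^2,\qquad\kappa+\varepsilon-\kappa\varepsilon\ge(1-\kappa)(1-\varepsilon)(\kappa+\varepsilon+\kappa\varepsilon).
$$
The second inequality reduces to $\kappa^2+\varepsilon^2\ge\kappa^2\varepsilon^2$. Since $\varepsilon\le\theta$, it follows that $\chi_0\ge(1-\theta)^2(1-\kappa)^2\chi\ge1$. ∎

Taking $\ell=0$ in (ii) shows that neither $\Lambda\kappa$ nor $\Lambda\varepsilon$ can be dropped from Assumption 2, even when $g$ is monotone.

## 4. Conclusion

Averaging one part of the cost extends mean-field value iteration beyond the contraction regime, at one Bellman update per iteration. Under Assumption 1, the conditions $\kappa<1$ and $\chi<1$ give a unique equilibrium state-measure in $\mathcal M$ and geometric convergence for small constant step sizes. For the average cost with $\kappa=0$, monotone interactions of any strength are allowed and the threshold on the monotonicity defect is exact. We have not optimized the admissible step size, which in our proof deteriorates as $\Lambda$ grows. The exact threshold when $\kappa+\varepsilon>0$ remains open.
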